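# Signed Counting Estimators of Fluctuating Agents' Behaviors: Fundamental Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—An analyzer watches $N$ agents for $T$ time slots and must estimate each agent's action probabilities under each hidden network state. We let the behaviors fluctuate with an arbitrary hidden context. We assume that slots are i.i.d., that state probabilities are bounded below, and that, given state and context, the agents act independently and each favors the true state by a known margin $\gamma$. For small $\gamma$ and unlimited $T$, counting based on plurality decisions has an error exponent of about $\gamma^2/2$ per agent. We prove that counters with signed increments raise it to order $\gamma/\ln(1/\gamma)$, for any fixed number of states, and that no estimator does better. For two states the optimal exponent is asymptotic to $\pi\gamma/\ln(1/\gamma)$. We also find the optimal exponent, up to constants, for every $T\ge N$. If instead the agents may react to one another, plurality counting has exactly the optimal exponent.**

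## I. Introduction

In social sensing, crowdsourcing and diagnostic testing, several agents respond to a state that is never revealed, and one wants to profile them from their responses alone. Marano and Willett [1] proposed to decide each state by plurality and then count what each agent did under each decision. Their estimator is simple and sequential, but it is biased for finite $N$. Their experiments show that the bias decays very slowly when the agents are only slightly better than chance. Is that the fault of the estimator, or of the problem?

If behaviors depend on the state alone, as in the Dawid–Skene model [2], three agents suffice under rank conditions [3], [4]. Those results attribute all correlation among the agents to the state. In practice some events are more ambiguous than others and agents are not always attentive, and the estimates can depend heavily on how this is modeled [5]. Common remedies impose a parametric form [6] or an ordering of agents and tasks [7]. Under unrestricted dependence one resorts to external calibration [8]. Plurality counting needs none of these, since it relies on each agent favoring the true state. We ask how much can be learned from that assumption.

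It takes of order $\gamma^{-2}$ agents to decide a state. We show that, given enough time, of order $\gamma^{-1}\ln(1/\gamma)$ agents are necessary and sufficient to profile them all. This limit is attained by a counting estimator in which a slot may be counted with a negative weight.

The closest works treat votes that are identically distributed within a slot. Lee and Valiant [9] estimate the fraction of positively biased coins under a gap and minimize the total number of flips. Lin *et al.* [10] fix the number of flips, assume a soft margin, and show that biases can be resolved down to $\max\{(N\ln T)^{-1/2},1/N\}$; see also [11]. Our dependence on $T$ is the same effect. For identical binary votes, removing the bias amounts to approximating the sign function by polynomials, a problem solved by Eremenko and Yuditskii [12]. Profiling, however, concerns agents that differ. The approximation must then hold on high-dimensional boxes, and we prove that the answer changes. The use of complex analysis to study linear estimators follows [13], [14].

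Section II defines the model and Sect. III states the results. Section IV works out an example and Sect. V concludes. Complete proofs are in Appendix A.

## II. Problem Setting

The state $H_t$ takes values in $\mathcal H=\{1,\dots,k\}$, $k\ge2$. Its unknown probabilities satisfy $q_j\ge q_*$, where $q_*\in(0,1/(2k)]$ is fixed. Agent $i$ takes an action $X_{i,t}$ in a finite set $\mathcal X$, partitioned into nonempty cells $\mathcal X_1,\dots,\mathcal X_k$. We say that the agent *votes* for $j$ when $X_{i,t}\in\mathcal X_j$.

Each slot also has a hidden *context* $\Theta_t$, with values in an arbitrary space and an arbitrary joint law with $H_t$. Slots are i.i.d. Given $(H_t,\Theta_t)$, the $N\ge2$ actions are independent and, almost surely,

$$\mathbb P(X_{i,t}\in\mathcal X_{H_t}\mid H_t,\Theta_t)\ \ge\ \mathbb P(X_{i,t}\in\mathcal X_l\mid H_t,\Theta_t)+\gamma,\qquad l\ne H_t. \tag{1}$$

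For a constant context this is the assumption of [1], with margin $\gamma$. We allow zero probabilities. The quantities to be estimated are

$$p_{i,j}(x):=\mathbb P(X_{i,t}=x\mid H_t=j),$$

and the minimax risk over all such models is

$$R(N,T,\gamma):=\inf_{\hat P}\ \sup_{\text{models}}\ \max_{i,j,x}\ \mathbb E\big|\hat P_{i,j}(x)-p_{i,j}(x)\big|.$$

Here $2\le T\le\infty$. The value $T=\infty$ means that the analyzer knows the law of a column $(X_{1,t},\dots,X_{N,t})$, so that time averages become expectations. Thus $R(N,\infty,\gamma)$ measures the ambiguity that no amount of observation can remove.

We also consider a larger *model with influence*. There the agents act in the order $1,\dots,N$ and need not be independent, and (1) holds conditionally also on $X_{1,t},\dots,X_{i-1,t}$.

## III. Signed Counting Estimator and its Asymptotic Performance

Let $\mathcal I(\cdot)$ denote an indicator, and let $\boldsymbol C_{i,t}$ be the vector of the $k$ vote counts at time $t$, excluding agent $i$. Given real tables $w_1,\dots,w_k$, set

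$$\hat P_{i,j}(x):=\frac{\sum_t w_j(\boldsymbol C_{i,t})\,\mathcal I(X_{i,t}=x)}{\sum_t w_j(\boldsymbol C_{i,t})}, \tag{2}$$

clipped to $[0,1]$, with value $1/|\mathcal X|$ if the denominator vanishes. The *plain* estimator of [1] uses instead, as its weight, the indicator that $j$ wins the plurality of all $N$ votes.

Let $\mathcal S_h$ be the set of probability vectors $\nu$ on $\mathcal H$ with $\nu(h)\ge\nu(l)+\gamma$ for all $l\neq h$. Define

$$\mathrm{err}(w_j):=\max_{h}\ \max_{\nu_1,\dots,\nu_{N-1}\in\mathcal S_h}\big|\mathbb E\,w_j(\boldsymbol C)-\mathcal I(h=j)\big|,$$

where $\boldsymbol C$ counts independent votes with laws $\nu_1,\dots,\nu_{N-1}$. The *signed counting estimator* is (2) with $w_j$ minimizing

$$\mathrm{err}(w_j)+\|w_j\|_\infty/\sqrt T. \tag{3}$$

The expectation above is symmetric in the $\nu_i$ and affine in each, so only multisets of vertices of the polytope $\mathcal S_h$ matter. For fixed $k$, minimizing (3) is therefore a linear program of size polynomial in $N$, solved before any data arrive. The estimator then makes one pass, with $O(N)$ operations per slot.

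Its performance is governed by

$$\Lambda:=\frac{N\gamma}{\sqrt{N/\ln T}+\lambda},\qquad\text{where}\quad \lambda:=\frac1\pi\ln\frac1\gamma .$$

**Theorem 1:** There are $C,\gamma_0>0$, depending only on $k$ and $q_*$, such that for $\gamma\le\gamma_0$ the signed counting estimator has risk at most

$$C\big(T^{-1/2}+e^{-\Lambda/C}\big).$$

Conversely, for $\gamma\le\gamma_0$ and $T\ge N$,

$$R(N,T,\gamma)\ \ge\ C^{-1}\big(T^{-1/2}+e^{-C\Lambda}\big).$$

□

**Theorem 2:** Let $k=2$. Along any sequence with $\gamma\to0$, $\Lambda\to\infty$ and $(N\gamma^2+\ln N)/\ln T\to0$,

$$R(N,T,\gamma)=e^{-(1+o(1))\Lambda},$$

and the signed counting estimator attains this. In particular, as $\gamma\to0$ and $N\gamma/\ln(1/\gamma)\to\infty$,

$$R(N,\infty,\gamma)=\exp\Big(-(1+o(1))\,\frac{\pi N\gamma}{\ln(1/\gamma)}\Big).$$

□

**Theorem 3:** Fix $k\ge2$ and $\gamma\in(0,1)$, and let $T=\infty$, $N\to\infty$. With or without influence, the worst-case error of the plain estimator is $(1-\gamma^2)^{N/2+o(N)}$. In the model with influence, the minimax risk is also $(1-\gamma^2)^{N/2+o(N)}$. □

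### A. Discussion

By Theorem 1, for $T=\infty$ and small $\gamma$ and $\varepsilon$, the number of agents needed for error $\varepsilon$ is of order

$$\frac1\gamma\,\ln\frac1\gamma\,\ln\frac1\varepsilon .$$

For two states, Theorem 2 gives the leading constant $1/\pi$ as $\gamma,\varepsilon\to0$.

Theorem 1 also replaces the iterated limits of [1] by an exact criterion. For $T\ge N$ and $\gamma\le\gamma_0$, uniformly consistent profiling is possible if and only if $N\gamma^2\ln T\to\infty$ and $N\gamma/\ln(1/\gamma)\to\infty$. This includes cases with $N\gamma^2\to0$, where one column may say almost nothing about its state. The unavoidable price is that $\ln T$ must then greatly exceed $1/(N\gamma^2)$.

The factor $\ln(1/\gamma)$ comes from the differences among agents. If binary votes were identically distributed within each slot, the least value of $\mathrm{err}$ would have exponent $\frac12\ln\frac{1+\gamma}{1-\gamma}\approx\gamma$ per agent [12]. The models in our lower bound are simple: in each slot a random set of agents knows the state, and the rest have margin exactly $\gamma$.

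Theorem 3 identifies a setting in which the estimator of [1] has the best possible exponent. Fluctuating behaviors leave room for a nearly quadratic improvement, and mutual influence leaves none.

## IV. A Numerical Example

Let $k=2$, $N=4$, $T=\infty$ and $\gamma=1/2$, so each agent is correct with probability at least $3/4$. When $0,1,2,3$ of the other agents vote for $j$, take

$$w_j=\tfrac{5}{82},\quad-\tfrac{35}{82},\quad\tfrac{117}{82},\quad\tfrac{77}{82}.$$

In the extreme contexts, $m$ of these three agents are surely correct and the rest have accuracy $3/4$. The mean weight given to the true state is as follows.

| $m$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| majority | 27/32 | 15/16 | 1 | 1 |
| signed | 77/82 | 85/82 | 87/82 | 77/82 |

The weights of the two states sum to one, so $\mathrm{err}$ falls from $5/32\approx0.156$ to $5/82\approx0.061$. Narrow wins are overcounted and narrow losses are subtracted, which offsets the slots that the majority gets wrong.

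## V. Summary

For conditionally independent agents whose behaviors fluctuate subject to a small known margin, signed counting has the optimal error exponent up to constants. For two states it attains the optimal constant in the regime of Theorem 2. Under mutual influence, plain counting already has the optimal exponent. We have not determined the sharp constant for three or more states.

## Appendix A: Proofs

We first construct good weights (Lemma 1) and then models that are hard to distinguish (Lemma 2).

Throughout, $\mathrm i$ is the imaginary unit and $u=1/\zeta$. For $\rho>0$ let $\phi_\rho=\sqrt{\rho^2+u^2}$, with the principal branch. As a function of $\zeta$, it is analytic on the Riemann sphere outside the segment $[-\mathrm i/\rho,\mathrm i/\rho]$, and it equals $\rho$ at $\infty$. Put $W_\rho=\operatorname{Re}\phi_\rho>0$, $\alpha=|\operatorname{Re}u|$ and $Z=W_\rho^2-\alpha^2$. Separating the real and imaginary parts of $\phi_\rho^2$ gives

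$$Z\,(Z+|u|^2)=\rho^2(Z+\alpha^2). \tag{A.1}$$

Since $Z+|u|^2\ge Z+\alpha^2>0$, we have $0\le Z\le\rho^2$, and so

$$\alpha\le W_\rho\le\alpha+\rho. \tag{A.2}$$

### Construction of the weights

Write $a^+$ and $a^-$ for the positive and negative parts of a vector $a$.

**Lemma 1:** For each $\eta\in(0,1/4]$ there are $C,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $c\ge(1+\gamma)/2$, and

$$\ell=2c\lambda,\qquad b\ge\eta\ell,\qquad L=b+\ell,\qquad \kappa=\frac{2c-1-\gamma}{2(c^2+L^2)} .$$

For every $n$ there is a real symmetric polynomial $g(a_1,\dots,a_n)$, affine in each variable, such that for $a\in[\gamma,1]^n$,

$$|1-g(a)|,\ |g(-a)|\ \le\ C\exp\Big(-(1-\eta)\frac{n\gamma}L-\kappa\sum_i(a_i-\gamma)\Big), \tag{A.3}$$

and for $a\in[-1,1]^n$,

$$|g(a)|\le C\exp\Big(n\gamma\Big[\frac1b-\frac{1-2\eta}L\Big]+\frac{\min\{\|a^+\|_1,\|a^-\|_1\}}{b^2}\Big). \tag{A.4}$$

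*Proof.* Note that $L/b\le1+1/\eta$, and that $c/b\to0$ uniformly as $\gamma\to0$.

Let $K$ be the H-shaped union of the rectangle $[-c,c]\times[-b,b]$ and the two *rails* $\{\pm c\}\times[-L,L]$. Call the horizontal sides of the rectangle *rungs*. The complement $\Omega$ of $K$ in the sphere is simply connected. Let $U_1$ and $\omega$ be the bounded harmonic functions on $\Omega$ with these boundary values:

- $U_1=\alpha=c/|\zeta|^2$ on the rails, and $U_1=0$ on the rungs;
- $\omega=0$ on the rails, and $\omega=1$ on the rungs.

Put $U=\gamma(1-\gamma)U_1-(c/b^2)\,\omega$.

*Step 1: $U(\infty)\ge(1-\eta)\gamma/L$.* Let $\rho=1/L$. On the boundary of $[-c,c]\times[-L,L]$ we have $\alpha\le c|u|^2$ and $|u|^2\ge\rho^2-c^2\rho^4$.

If $|u|^2\ge2\rho^2$, the point is on a rail, and (A.1) gives $Z\le2\rho^2\alpha^2/|u|^2\le2c\rho^2\alpha$. Hence $W_\rho\le\alpha+c\rho^2$. Otherwise $\alpha\le2c\rho^2$, and (A.1) gives $Z\le c^2\rho^4+\rho\alpha\le3c\rho^3$. Hence $W_\rho\le4\rho\sqrt{c\rho}$.

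In both cases $W_\rho\le U_1+4\rho\sqrt{c\rho}$. The maximum principle outside this larger rectangle yields

$$U_1(\infty)\ge\big(1-4\sqrt{c/L}\big)/L .$$

Next, in a half-strip of width $2c$, the harmonic measure of the base at distance $y$ from it is at most $\frac4\pi e^{-\pi y/(2c)}$. Let $m$ be the supremum of $\omega$ on the two cross-sections $|\operatorname{Re}\zeta|<c$, $|\operatorname{Im}\zeta|=L-2c$. By the maximum principle, $\omega\le m$ on the part of $\Omega$ beyond them. That part contains $\infty$ and the mouths $|\operatorname{Im}\zeta|=L$ of the two channels between the rails. Applying the half-strip bound from both ends of a channel gives

$$m\le\tfrac4\pi\big(me^{-\pi}+e^{\pi}e^{-\pi\ell/(2c)}\big).$$

Since $e^{-\pi\ell/(2c)}=\gamma$, we get $\omega(\infty)\le m\le32\gamma$. The claim follows because $c/L\to0$ and $cL/b^2\to0$.

*Step 2: definition of $g$.* Let $V$ be analytic on $\Omega$, with $\operatorname{Re}V=U-U(\infty)$ and $V(\infty)=0$. Define

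$$g(a)=\operatorname{Re}\frac1{2\pi\mathrm i}\int_{\Gamma_+}\prod_{i=1}^n(1+a_iu)\ \frac{e^{nV(\zeta)}\,d\zeta}{\zeta\sqrt{1+b^2u^2}},$$

where $\Gamma_+$ runs in $\Omega$ from $-\mathrm ib$ to $\mathrm ib$, passing to the right of $K$. The endpoint singularities are integrable. The integrand is $1/\zeta+O(\zeta^{-2})$ at infinity. Therefore $1-g(a)$ is the same expression along a path $\Gamma_-$ from $\mathrm ib$ to $-\mathrm ib$ passing to the left of $K$.

On all paths used below, $\int|\zeta^2+b^2|^{-1/2}|d\zeta|$ is bounded in terms of $\eta$. Indeed, they consist of boundedly many segments and arcs of length $O_\eta(b)$, and $|\zeta^2+b^2|\ge b\min_\pm|\zeta\pm\mathrm ib|$.

*Step 3: proof of (A.3).* Push $\Gamma_-$ onto the left half of the boundary. This is legitimate because $U$ is bounded, and continuous up to the boundary except at four corners. On the left rail, for $a_i\in[\gamma,1]$,

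$$\ln|1+a_iu|\le-\frac{a_i(2c-a_i)}{2|\zeta|^2}=-\frac{\gamma(2c-\gamma)+(a_i-\gamma)(2c-a_i-\gamma)}{2|\zeta|^2}\le-U-\kappa(a_i-\gamma).$$

On the left halves of the rungs, $\ln|1+a_iu|+U\le(1-2c)/(2b^2)\le-\kappa$, so the same bound holds. Step 1 now gives the estimate for $1-g(a)$. The estimate for $g(-a)$ follows in the same way from $\Gamma_+$.

*Step 4: proof of (A.4).* Suppose $s=\sum_ia_i\ge0$. The other case is the mirror image. From $\ln|1+z|\le\operatorname{Re}z+|z|^2/2$ and $\|a\|_2^2\le s+2\|a^-\|_1$,

$$\sum_i\ln|1+a_iu|\le s\operatorname{Re}u+\tfrac12\|a\|_2^2|u|^2\le\big[s(\operatorname{Re}\zeta+\tfrac12)+\|a^-\|_1\big]|u|^2. \tag{A.5}$$

Let $\Gamma_-$ follow the upper rung to the line $\operatorname{Re}\zeta=-1/2$, climb that line to the circle $|\zeta|=L/\eta$, go around the left arc, and return symmetrically.

On the rungs, the middle expression in (A.5) is at most $n/(2b^2)$, which is offset by $n\operatorname{Re}V\le-nc/b^2$.

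Elsewhere on the path, (A.5) is at most $\|a^-\|_1/b^2$, and $\alpha\le\eta/L$ for small $\gamma$. By (A.2) and the maximum principle, $U\le\gamma W_{1/b}\le\gamma(\alpha+1/b)$ on $\Omega$. Hence $\operatorname{Re}V\le\gamma[1/b-(1-2\eta)/L]$ on this part of the path. This bounds $|1-g(a)|$, and (A.4) follows because its exponent is nonnegative. □

### Construction of the hard models

We use Le Cam's two-point bound [15]: if two models have column laws with $\chi^2$ divergence at most $1/(2T)$, and their target values differ by $\Delta$, then the minimax risk is at least $\Delta/4$.

Fix actions $x_j\in\mathcal X_j$. In our models, each state $j\ge3$ has probability $1/k$, and under it every agent plays $x_j$. Under states 1 and 2 only $x_1$ and $x_2$ occur, coded as $y_i=+1$ and $y_i=-1$.

Suppose that in two models, indexed by $\pm$, the joint measure of state 1 and the votes is $(M\pm J)/k$. Here $M$ is a probability measure and $J$ is a signed measure of total mass $\epsilon\in(0,1/2]$. With $E=\{y_1=+1\}$, the two values of $p_{1,1}(x_1)$ differ by $2|J(E)-\epsilon M(E)|/(1-\epsilon^2)$. Consequently:

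(★) If two choices of $M$ have values $M(E)$ differing by $\delta$, then one of them separates the two profiles by at least $\epsilon\delta$.

**Lemma 2:** For each $\eta\in(0,1/16]$ there are $A,C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$, $N\ge1/\gamma$ and $\tau=\ln T+A(N\gamma^2+\ln N)$,

$$R(N,T,\gamma)\ge C^{-1}\exp\Big(-\frac{1+\eta}{1-6\eta}\cdot\frac{N\gamma}{\sqrt{N/\tau}+\lambda}-CN\gamma^2\Big).$$

For $T=\infty$, the bound comes from two models with the same column law and different values of $p_{1,1}(x_1)$.

*Proof.* For $0\le m\le N$, let $Q_m^\pm$ be the law of the votes when $m$ uniformly chosen agents surely vote $\pm1$ and the others vote independently with mean $\pm\gamma$. Taking the chosen set as the context satisfies (1). Moreover,

$$\int\prod_i(1+uy_i)\,dQ_m^\pm=(1\pm u)^m(1\pm\gamma u)^{N-m}. \tag{A.6}$$

We seek real coefficients $\beta_m$, with moderate $\ell^1$ norm and a sum that is not too small, for which

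$$B(u)=\sum_{m=0}^N\beta_m(1-u)^m(1-\gamma u)^{N-m}$$

is nearly even.

*Step 1: scales.* Let $b_0=\sqrt{(1-4\eta)N/\tau}$, and choose $b$ and $\ell$ as follows:

- (a) if $b_0\le\eta\lambda$, take $b=0$ and $\ell=(1-\eta)\lambda$;
- (b) if $\eta\lambda<b_0\le\lambda/\eta$, take $b=b_0$ and $\ell=(1-\eta)\lambda$;
- (c) if $b_0>\lambda/\eta$, take $b=b_0$ and $\ell=0$.

In all cases $L:=b+\ell\ge(1-6\eta)(\sqrt{N/\tau}+\lambda)$. Put $\rho=1/L$ and $F_0=\exp(-N\gamma\phi_\rho)$. This function is even, real on the real axis, and bounded by one. Cauchy's formula gives

$$F_0=e^{-N\gamma/L}+\int_{-L}^L\frac{\sigma(s)\,ds}{\zeta-\mathrm is},\qquad|\sigma|\le1/\pi. \tag{A.7}$$

*Step 2: shortening the singular segment.* Let $d=\lceil N\gamma^{\eta/2}\rceil\le N$. For real $s\ne0$ and $|\operatorname{Re}\zeta|\ge\frac12+t$ with $t>0$, integrate

$$\Big(\frac{\tan(\pi\mathrm is/2)}{\tan(\pi v/2)}\Big)^d\frac{1}{(v-\mathrm is)(\zeta-v)}$$

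in $v$ around the strip $|\operatorname{Re}v|<1/2$. On the sides of the strip, $|\tan(\pi v/2)|=1$. The residue at $\mathrm is$ is $1/(\zeta-\mathrm is)$. The residue at $0$ has the form $-\psi_s(1/\zeta)$, where $\psi_s$ is a polynomial of degree at most $d$. Cauchy–Schwarz on the two sides gives

$$\Big|\frac1{\zeta-\mathrm is}-\psi_s(1/\zeta)\Big|\le\sqrt{2/t}\,\tanh^d\frac{\pi|s|}2\le\sqrt{2/t}\,\exp\big(-2de^{-\pi|s|}\big).$$

Taking $t=1/2$ shows that $|\psi_s(u)|\le3$ on the disc $|2u-1|\le1$. The maximum principle for $\psi_s(u)/(2u-1)^d$ outside that disc then gives $|\psi_s(u)|\le3(1+2|u|)^d$ everywhere.

In (A.7), for $b<\pm s\le L$, replace $1/(\zeta-\mathrm is)$ by $\psi_{s\mp b}(1/(\zeta\mp\mathrm ib))$. Average the result over the symmetries $f(\zeta)\mapsto f(-\zeta)$ and $f(\zeta)\mapsto\overline{f(\bar\zeta)}$, and call it $F_1$. This function is even, real on the real axis, and analytic outside $[-\mathrm ib,\mathrm ib]$. In case (a) it is a polynomial in $u$ of degree at most $N$. In case (c) it equals $F_0$.

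For $|\operatorname{Re}\zeta|\ge(1+\gamma)/2$,

$$|F_1-F_0|\le2\ell\gamma^{-1/2}\exp\big(-2N\gamma^{1-\eta/2}\big)\le\frac{e^{-4N\gamma}}{4(N+1)}. \tag{A.8}$$

The last inequality holds for small $\gamma$, because $N\gamma\ge1$ and $\ln N\le N\gamma+\ln(1/\gamma)$. Also, at distance at least $\eta/2$ from $[-\mathrm ib,\mathrm ib]$,

$$|F_1|\le3L(1+4/\eta)^d. \tag{A.9}$$

*Step 3: the coefficients.* Introduce $z=(1-u)/(1-\gamma u)$, which satisfies

$$|z|^2=1+\frac{(1-\gamma)(1+\gamma-2\operatorname{Re}\zeta)}{|\zeta-\gamma|^2}. \tag{A.10}$$

Regard $G_0=F_0(1-\gamma u)^{-N}$ and $G_1=F_1(1-\gamma u)^{-N}$ as functions of $z$. Let $\beta_0,\beta_1,\dots$ be the Taylor coefficients of $G_1$ at $0$. The disc $|z|\le1$ corresponds to $\operatorname{Re}\zeta\ge(1+\gamma)/2$, where $|u|\le2$. On it, (A.8) gives

$$|G_1-G_0|\le\frac{e^{-N\gamma}}{4(N+1)}. \tag{A.11}$$

By Hardy's inequality [16, Ch. 3], the Taylor coefficients of $G_0$ have $\ell^1$ norm at most $|G_0(0)|+\frac12\oint_{|z|=1}|dG_0|$. Write

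$$\ln G_0=-N\gamma(\phi_\rho-u)-N[\gamma u+\ln(1-\gamma u)].$$

The second term and its $u$-derivative are $O(N\gamma^2)$. The first has nonpositive real part, by (A.2).

Since $\phi_\rho$ and $u$ lie in the same closed quadrant, $|\phi_\rho+u|\ge\max\{\rho,|u|\}$. With $\xi=\operatorname{Im}u$, it follows that

$$\Big|\frac{d}{du}(\phi_\rho-u)\Big|=\frac{\rho^2}{|\phi_\rho+u|\,|\phi_\rho|}\le\frac{\rho^2}{\max\{\rho,|\xi|\}\,|\xi^2-\rho^2|^{1/2}}.$$

In the $u$-plane, $|z|=1$ is the circle with diameter $[0,2/(1+\gamma)]$. On its arc $|u|\le1/2$ we have $|du|\le2|d\xi|$, so this derivative has absolute integral $O(\rho)$. On the remaining arc it is $O(\rho^2)$. Together with (A.11), this gives

$$\sum_{m\le N}|\beta_m|\le\Sigma:=C(1+N\gamma/L)\,e^{CN\gamma^2},\qquad \Sigma\ge1. \tag{A.12}$$

*Step 4: $B$ is nearly even.* We claim that, for $A$ large enough and all real $\xi$,

$$\sum_{m\le N}\beta_m\ge\tfrac12e^{-N\gamma/L},\qquad\frac{|B(\mathrm i\xi)-B(-\mathrm i\xi)|}{(1+\xi^2)^{N/2}}\le\frac{2e^{-N\gamma^2}}{N^2\sqrt T}. \tag{A.13}$$

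In case (a), $G_1$ is a polynomial in $z$ of degree at most $N$, so $B=F_1$ is exactly even. The first inequality follows from (A.11) and $G_0(1)=e^{-N\gamma/L}$.

In cases (b) and (c), $b>\eta\lambda$ is large. Define $1<r<r'$ by

$$\ln r=\frac{1-3\eta}{2b^2},\qquad\ln r'=\frac{1-2\eta}{2b^2}.$$

By (A.10), every point within $\eta/2$ of $[-\mathrm ib,\mathrm ib]$ has $|z|>r'$. Thus $G_1$ is analytic on $|z|\le r'$, and $|u|\le2/\eta$ there.

On this disc, in case (c), (A.2) gives $\ln|G_1|\le4N\gamma^2/\eta^2$. In case (b), (A.9) gives $\ln|G_1|\le CN\gamma^{\eta/2}\le\eta N/(2b^2)$, since $b\le\lambda/\eta$. Cauchy's estimates and $b^2=(1-4\eta)N/\tau$ now yield

$$\delta:=r^{-N}\sum_{m\ge0}|\beta_m|r^m\le CN\exp\big(4N\gamma^2/\eta^2-\tau/2\big).$$

Also $N\gamma/L\le N/(4b^2)+N\gamma^2\le\tau/3+N\gamma^2$. A sufficiently large $A$ therefore ensures

$$\delta\le\min\big\{\tfrac14e^{-N\gamma/L},\ e^{-N\gamma^2}N^{-2}T^{-1/2}\big\}.$$

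Since $\sum_{m>N}|\beta_m|\le\delta$, the first part of (A.13) follows from (A.11).

For the second part, the points $u=\pm\mathrm i\xi$ have the same $|z|$, and $|z(1-\gamma u)|=(1+\xi^2)^{1/2}$. If $|z|\le r$, bounding the terms with $m>N$ shows that $B$ is within $\delta(1+\xi^2)^{N/2}$ of the even function $F_1$. If $|z|>r$, bounding the terms with $m\le N$ gives $|B|\le\delta(1+\xi^2)^{N/2}$. This proves (A.13).

*Step 5: the two models.* Put $\tilde\beta_m=\beta_m/(4\Sigma)$. Choose a measure on $\{0,\dots,N\}$ of total mass $1/2$ that gives each $m$ at least $|\tilde\beta_m|+1/(4(N+1))$. Add an atom of mass $1/2$ at either $0$ or $N$, and call the result $\mu$. In model $\pm$, give states 1 and 2 the vote measures

$$\frac1k\sum_m(\mu_m\pm\tilde\beta_m)Q_m^+\qquad\text{and}\qquad\frac1k\sum_m(\mu_m\mp\tilde\beta_m)Q_m^- .$$

Both state probabilities are at least $3/(4k)$. By (★) and (A.13), one placement of the atom separates the profiles by at least $(1-\gamma)e^{-N\gamma/L}/(32\Sigma)$.

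Both column laws are exchangeable, so it suffices to compare the laws of $S=\sum_iy_i$. For $\xi=\tan\theta$ we have $\prod_i(1+\mathrm i\xi y_i)=(1+\xi^2)^{N/2}e^{\mathrm i\theta S}$. By (A.6), (A.13) and Fourier inversion over $|\theta|<\pi/2$, the two probabilities of each value of $S$ differ by at most $e^{-N\gamma^2}/(kN^2\sqrt T)$.

Each possible value $s$ occurs when $m=|s|$ in the appropriate state and the remaining votes tie. Its probability is thus at least $e^{-N\gamma^2}/(4k(N+1)^2)$ in both models. Hence

$$\chi^2\le\frac{2(N+1)^3}{N^4T}\le\frac1{2T}.$$

Le Cam's bound, (A.12) and $1+N\gamma/L\le\eta^{-1}e^{\eta N\gamma/L}$ finish the proof. □

### Proof of Theorem 1

Let $\hat A$ and $\hat B$ be the numerator and denominator of (2), divided by $T$. Considering whether or not $|\hat B-q_j|\le q_j/2$ gives

$$|\hat P_{i,j}(x)-p_{i,j}(x)|\le\frac2{q_*}\big(|\hat A-q_jp_{i,j}(x)|+|\hat B-q_j|\big). \tag{A.14}$$

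Given $(H_t,\Theta_t)$, the counts $\boldsymbol C_{i,t}$ are independent of $X_{i,t}$. Both averages therefore have bias at most $\mathrm{err}(w_j)$ and standard deviation at most $\|w_j\|_\infty/\sqrt T$. The risk is at most $4/q_*$ times (3), so it is enough to exhibit good tables.

*The case $N\gamma^2>\ln T$.* A variable $D\in[-1,1]$ with mean at least $\gamma$ satisfies $\mathbb Ee^{-\theta D}\le\cosh\theta-\gamma\sinh\theta=\sqrt{1-\gamma^2}$ when $\tanh\theta=\gamma$. Applying this to differences of vote indicators, for $n$ voters,

$$\mathbb P(\text{the true state is not the strict winner})\le(k-1)(1-\gamma^2)^{n/2}. \tag{A.15}$$

Plurality weights thus make (3) at most $CT^{-1/2}$.

*The case $N\gamma^2\le\ln T$.* We may assume $N\ge k$, since otherwise $\Lambda$ is bounded. Apply Lemma 1 with

$$n=\Big\lfloor\frac{N-1}{k-1}\Big\rfloor,\qquad c=4k,\qquad\eta=\frac1{16k},\qquad b=8k\ell+2\sqrt{N/\ln T}.$$

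For small $\gamma$ we have $\kappa\ge\kappa_0:=2(k-1)/b^2$ and $\kappa_0\le1$. The square bracket in (A.4) is at most $1/(4kL)$.

From the $N-1$ voters, draw uniformly disjoint groups $\mathcal G_l$ of size $n$, one for each $l\ne j$. In $\mathcal G_l$, code a vote for $j$ as $+1$, a vote for $l$ as $-1$, and any other vote as $0$. Evaluate $g$ on each group, multiply the $k-1$ values, and average over the draw. The result $w_j$ depends only on the counts. Given the groups, independence and multi-affinity show that the product has mean

$$\prod_{l\ne j}g\big((\nu_i(j)-\nu_i(l))_{i\in\mathcal G_l}\big). \tag{A.16}$$

If the true state is $j$, then (A.3) puts (A.16) within $Ce^{-n\gamma/(2L)}$ of one.

If the true state is $h\ne j$, let $e_i=\nu_i(h)-\nu_i(j)-\gamma\in[0,1]$, and let $e_{\rm tot}$ be the sum of the $e_i$ over all the groups. For $l\ne h,j$, condition (1) gives $(\nu_i(j)-\nu_i(l))^-\le e_i$. Use (A.3) for $\mathcal G_h$ and (A.4) for the other groups. The modulus of (A.16) is then at most

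$$C\exp\Big(-\frac{n\gamma}{2L}+\frac{e_{\rm tot}}{b^2}-\kappa_0\sum_{i\in\mathcal G_h}e_i\Big).$$

Given the union of the groups, $\mathcal G_h$ is a uniform $n$-subset of it. Maclaurin's inequality and $e^{-x}\le1-x/2$ on $[0,1]$ give

$$\mathbb E\exp\Big(-\kappa_0\sum_{i\in\mathcal G_h}e_i\Big)\le\Big(1-\frac{\kappa_0e_{\rm tot}}{2(k-1)n}\Big)^n\le e^{-e_{\rm tot}/b^2}.$$

Therefore $\mathrm{err}(w_j)\le Ce^{-n\gamma/(2L)}\le Ce^{-\Lambda/C}$.

For finite $T$, (A.4) also gives

$$\|w_j\|_\infty\le C\exp\Big(\frac{N\gamma}{4L}+\frac N{2b^2}\Big)\le CT^{1/4}.$$

Since $\Lambda\le\gamma\sqrt{N\ln T}\le\ln T$, the second term of (3) is at most $Ce^{-\Lambda/4}$. This proves the upper bound.

*The converse.* Let all agents be always correct, except that under state 1 agent 1 has accuracy either $3/4$ or $3/4+1/(8\sqrt T)$. Le Cam's bound gives $R\ge1/(32\sqrt T)$. If $N\gamma^2>\ln T$, then $\Lambda\ge\frac12\ln T$, and this suffices.

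If $N\gamma^2\le\ln T$ and $1/\gamma\le N\le T$, use Lemma 2 with $\eta=1/16$. Here $\tau\le C\ln T$ and $N\gamma^2\le2\Lambda$, so $R\ge C^{-1}e^{-C\Lambda}$.

If $N<1/\gamma$, take the two models of Lemma 2 for $\lceil1/\gamma\rceil$ agents and $T=\infty$, and delete the surplus agents. The column laws remain equal, so $R\ge C^{-1}$. □

### Proof of Theorem 2

The hypotheses imply $\tau=(1+o(1))\ln T$ for finite $T$, and $N\gamma^2=o(\Lambda)$. Lemma 2, with $\eta$ arbitrarily small, gives $R\ge e^{-(1+o(1))\Lambda}$.

For the upper bound, fix $\eta$ and apply Lemma 1 with

$$n=N-1,\qquad c=\frac{1+\gamma}2,\qquad b=(1+\eta)\sqrt{N/\ln T}+\eta\ell.$$

Let $w_j$ be $g$ evaluated on the votes, coded $+1$ for $j$ and $-1$ otherwise. Since $L\le(1+\eta)(1+\gamma)(\sqrt{N/\ln T}+\lambda)$, (A.3) gives

$$\mathrm{err}(w_j)\le\exp\Big(-\Big[\frac{1-\eta}{1+\eta}-o(1)\Big]\Lambda\Big).$$

For finite $T$, both $N\gamma/b$ and $\Lambda$ are at most $\gamma\sqrt{N\ln T}=o(\ln T)$. By (A.4), eventually,

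$$\frac{\|w_j\|_\infty}{\sqrt T}\le\frac C{\sqrt T}\exp\Big(\frac{N\gamma}b+\frac N{2b^2}\Big)\le T^{-\eta/2+o(1)}\le e^{-\Lambda}.$$

Letting $\eta\downarrow0$ completes the proof. □

### Proof of Theorem 3

By successive conditioning, (A.15) holds also with influence. Together with (A.14), applied to the plain weights, it bounds the plain estimator's error by $C(1-\gamma^2)^{N/2}$ in both models.

For the matching example, take equiprobable states. Let the votes be i.i.d. with mean $\gamma$ under state 1, and surely $-1$ under state 2. Then $p_{1,2}(x_1)=0$, while its plain estimate is at least

$$k^{-1}Q_0^+(y_1=+1,\ S<0)=(1-\gamma^2)^{N/2+o(N)}.$$

It remains to bound every estimator under influence. Fix $\gamma'\in(\gamma,1)$. Let $P_\pm$ be the laws of i.i.d. votes with mean $\pm\gamma'$, and let $D=\min\{P_+,P_-\}$. The most balanced vote strings show that $D$ has mass at least $(1-\gamma')(1-\gamma'^2)^{N/2}/(N+1)$. Choose $\theta\in(0,1)$ with

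$$\frac{1-\theta}{1+\theta}\cdot\frac{1+\gamma'}{1-\gamma'}\ge\frac{1+\gamma}{1-\gamma}.$$

Any measure between $(1-\theta)P_+$ and $(1+\theta)P_+$, once normalized, has margin at least $\gamma$ given every prefix of votes. The same holds for $P_-$.

In model $\pm$, give states 1 and 2 the vote measures

$$\frac1{2k}\big(P_+\pm\theta D\big)+\frac1{2k}P^\circ\qquad\text{and}\qquad\frac1k\big(P_-\mp\tfrac\theta2D\big),$$

where $P^\circ$ is either $P_+$ or the point mass at $(1,\dots,1)$. Both models are admissible with influence, and their column laws coincide. By (★), one choice of $P^\circ$ separates their profiles by at least $\theta(1-\gamma')/8$ times the mass of $D$. Let $N\to\infty$ and then $\gamma'\downarrow\gamma$. □
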